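# Worst-case Trade-offs between Spare Cranes and Crane Setups in Integrated Berth Allocation and Quay Crane Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Quay cranes share a rail, so a crane released by one vessel can often benefit another only if working cranes are displaced. We study how many setups this forces when berthing positions and crane schedules are optimized together. Berthing times and crane numbers are given, at most $K$ cranes are needed at once, $s$ spare cranes are available ($1\le s\le K$), and waiting space for idle cranes is unlimited. Every berth allocation can be served with $O(K/s)$ setups per requested crane. We prove that this is worst-case optimal on a quay with only $s$ spare berths, even for the best allocation of equally long vessels that need at most three cranes each. The answer changes if the quay may exceed its peak occupancy by $O(K/\log K)$ sections. When crane numbers are at most $h\le\sqrt K$ and vessel lengths are within a constant factor of them, $(1+K\sqrt h/s^{3/2})\log^{O(1)}K$ setups per requested crane suffice, over any horizon. For $h=\lceil\log_2K\rceil+2$ we prove that this is optimal up to logarithmic factors, however long the quay is.

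*Keywords:* Container terminal management; berth allocation; crane scheduling; crane setups; worst-case analysis.

## 1. Introduction

Quay space and quay cranes are the main seaside resources of a container terminal. Planning their use involves three decisions: where and when each vessel berths, how many cranes it receives, and which cranes these are. Bierwirth and Meisel (2010) survey the models that combine them. The first and third decisions are linked because cranes cannot pass one another. If a crane is released at one end of the quay and needed at the other, every vessel in between must exchange cranes.

The literature treats the resulting setups in several ways. Park and Kim (2003) fix the berth allocation and then minimize setups by dynamic programming. Zhang et al. (2010) limit the adjustments that a vessel may undergo. Türkoğulları et al. (2014) forbid adjustments and obtain time-invariant plans. Türkoğulları et al. (2016), whose work is our starting point, allow time-variant plans, charge for setups, and optimize berths and cranes together. They also measure the benefit of time-variance on test instances. Altınel et al. (2019) study their scheduling subproblem as a noncrossing flow problem, and Correcher et al. (2024) add travel and setup times. These works do not determine how many setups are unavoidable, or how many can be saved by integration.

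Related questions arise in storage management. Berth allocation with given times is dynamic storage allocation, for which Buchsbaum et al. (2004) show that small items need only a vanishing fraction of extra space. Their model has one resource and no moves. List labeling (Bender et al., 2024) counts moves, but the order of the items is prescribed. Memory reallocation (Farach-Colton et al., 2024; Jin, 2026) lets items pass one another. In our problem the planner chooses the order, but cannot change it for vessels that have berthed.

We answer both questions in the worst case, for given berthing times and crane numbers and in two regimes. Suppose that the peak demand is $K$ cranes and $s$ more are available. Periodic rearrangement gives $O(K/s)$ setups per requested crane for any berth allocation. Our first contribution shows that on a tight quay the best berth allocation does no better. Our second contribution is an integrated plan that improves the dependence on $s$ from $s^{-1}$ to $s^{-3/2}$ on a slightly longer quay. Our third shows that the exponent $3/2$ is exact when crane numbers may be logarithmic in $K$. We know of no earlier bounds of this kind for the integrated problem.

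The proofs borrow several ideas. Grouping intervals with a common point into boxes comes from Buchsbaum et al. (2004), and fragmentation by incompatible sizes is classical (Robson, 1974). We also use expander decomposition (Kannan et al., 2004), intersections of random sets as in quorum systems (Malkhi et al., 2001), the rounding method of Beck and Fiala (1981), and the fact that expanders embed poorly in $L_1$ (Linial et al., 1995).

Section 2 gives the model and the results. Section 3 treats the tight quay, Section 4 the integrated plan, and Section 5 the matching lower bound. Section 6 concludes. All proofs are in the Appendix.

## 2. Formulation of the Problem and Main Results

We make five assumptions.

1. Vessel $i=1,\dots,V$ has a given stay $[a_i,d_i)$. It occupies $\ell_i$ berth sections and needs $g_i$ cranes throughout its stay. Both numbers are positive integers.
2. A *berth allocation* gives each vessel one interval of the quay for its whole stay. Vessels present at the same time receive disjoint intervals.
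3. The total crane demand never exceeds $K\ge2$. There are $K+s$ cranes, numbered along the rail, where $1\le s\le K$.
4. A *crane schedule* gives each berthed vessel $g_i$ consecutive cranes. These sets are disjoint and ordered like the vessels. They may change whenever some vessel arrives or departs. Idle cranes wait between vessels or at the ends, without capacity limits.
5. Cranes are initially idle. A crane incurs one *setup* when it changes vessel, stops being idle, or becomes idle. Setups take no time.

The setup rule is that of Türkoğulları et al. (2016). Unlike them, we take berthing times and crane numbers as data, and we omit waiting capacities. Our lower bounds remain valid if such capacities are imposed.

A *plan* is a berth allocation together with a crane schedule. A *shift* is a change in the crane set of a vessel during its stay. A plan without shifts is *time-invariant*. Table 1 lists the remaining notation.

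Table 1: Notation

| Symbol | Definition |
|---|---|
| $B$ | Maximum over time of the total length of the berthed vessels |
| $F$ | Shifted volume: each shift of vessel $i$ contributes $g_i$ |
| $G$ | Total number of requested cranes, $\sum_i g_i$ |
| $h$ | Upper bound on the crane numbers $g_i$ |
| $\Lambda$ | $\log_2K$ |

A shift brings at least one new crane to vessel $i$. It brings and removes at most $g_i$ cranes. Hence

$$G+(\text{number of shifts})\ \le\ \text{number of setups}\ \le\ 2G+2F. \tag{1}$$

The following elementary bound is our benchmark.

**Proposition 1.** *Every berth allocation has a crane schedule with $F\le GK/s$.*

The main results are the next three theorems, in which $c>0$ is an absolute constant.

**Theorem 1.** *For all $K$ and $s$ there is an instance with crane numbers in $\{1,2,3\}$ and all lengths equal to $3$ such that every plan on a quay of length $B+3s$ has at least $cGK/s$ setups. If $s\le cK$, none of these plans is time-invariant.*

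**Theorem 2.** *Fix $\gamma\ge1$. Every instance with $g_i\le h\le\sqrt K$ and $g_i\le\ell_i\le\gamma g_i$ has a plan on a quay of length $B+O(K/\Lambda)$ with*

$$O\!\left(G\left(1+\frac{K\sqrt h}{s^{3/2}}\right)\Lambda^{16}\right)$$

*setups. The implied constants depend only on $\gamma$.*

**Theorem 3.** *For all $K$ and $s$ there are stays and crane numbers $g_i\le\lceil\Lambda\rceil+2$ such that, whatever the lengths of the vessels and of the quay, every plan has at least $cGK/(s^{3/2}\Lambda^8)$ setups.*

For example, take $s\approx\sqrt K$ and the instance of Theorem 1. On the tight quay it needs $\Omega(K^{1/2})$ setups per vessel. Lengthening the quay by a vanishing fraction reduces this to $K^{1/4}\Lambda^{O(1)}$. Theorem 1 also shows that time-invariance can require a constant fraction of extra quay or extra cranes, however small the vessels are relative to the terminal. For either resource alone, Buchsbaum et al. (2004) show that a vanishing fraction is enough.

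## 3. A Lower Bound for a Tight Quay

Let $m=Cs$ for a large absolute constant $C$, and let $N$ be the largest even integer not exceeding $K/(2m)$. Initially the quay holds $N$ *classes* of $m$ vessels, each vessel needing two cranes. Permanent vessels bring the total demand to $K$. They need two cranes each, except for at most one that needs a single crane.

A *step* $(u,g)$ replaces, at one instant, all vessels of class $u$ by $m$ new vessels that need $g$ cranes each. Take a 3-regular Ramanujan multigraph whose vertices are the classes (fact F2 in the Appendix). For each of its edges $uv$ in turn, perform the four steps

$$(u,1),\quad (v,3),\quad (v,2),\quad (u,2).$$

Then all vessels depart. Until then exactly $\lceil K/2\rceil$ vessels are present. The demand is at most $K$, and $G\le7K$.

Since few berths are empty, each class keeps nearly the same berths. Since few cranes are spare, most cranes released by class $u$ must be passed on to class $v$. This is cheap only if the two classes occupy nearby berths, and the proof of Theorem 1 shows that this cannot be arranged for most edges of an expander.

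## 4. A Decomposition Scheme for a Quay with Slack

We divide the quay into $q\approx s/h$ *zones*, so that rearranging the cranes of one zone shifts a volume $O(K/q)$. We collect arrivals, and likewise departures, into batches of demand about $s$. If each batch touches about $\sqrt q$ zones, the cost per requested crane is about $K/(s\sqrt q)$, which is the bound of Theorem 2.

There are two obstacles. First, each vessel needs a zone touched by both its arrival batch and its departure batch. Second, the cranes released in a zone must be taken over in the same zone, almost exactly and over an unbounded horizon. We overcome them by first routing abstract units of capacity and then fitting the vessels to these units.

Set

$$q=\lfloor s/h\rfloor,\quad \beta=\left\lfloor \frac{s}{\Lambda^{14}\sqrt q}\right\rfloor,\quad m=\beta\lceil\Lambda^{10}\sqrt q\rceil,\quad \zeta=\Lambda^{-3},\quad J=\lceil\Lambda\rceil .$$

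Throughout this section $K$ is large, $h\le\sqrt K$, $q\ge\Lambda^{32}$ and $s\le K^{2/3}h^{1/3}$. The proof of Theorem 2 reduces to this case. It follows that

$$s\le K^{5/6},\qquad m\le 2s/\Lambda^4,\qquad hJ=O(\beta/\Lambda),\qquad \beta q\le K/\Lambda^{14}. \tag{2}$$

### 4.1. Splitting the Vessels into Modules

A graph with edge weights $w$ is *$\kappa$-expanding* if every real vector $x$ satisfies

$$\sum_{uv}w_{uv}(x_u-x_v)^2\ \ge\ \kappa\,\min_{a}\sum_u(x_u-a)^2 .$$

Degrees are always weighted.

For now we allow vessel $i$ to be split into *pieces* of total weight $g_i$. A *module* is a weighted bipartite graph with a central instant $\tau$. Its vertices are *arrival gates*, with times $t_u\le\tau$, and *departure gates*, with times $t_v>\tau$. Edge $uv$ carries pieces of total weight $w_{uv}$ whose stays lie in $[t_u,t_v)$. This interval is their *extended stay*. Each gate $u$ has degree $\beta k_u$ for a positive integer $k_u$, and we say that it has $k_u$ *ports*.

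A module is *simple* if it is a single edge of weight $\beta$. It is *mixing* if it is $(\zeta m/4)$-expanding, its degrees are at most $m$, and its edge weights are less than $\beta$. A piece is *prolonged at $t$* if $t$ lies in its extended stay but not in its stay.

**Proposition 2.** *Consider vessels whose stays contain $\tau$ and whose total demand is a multiple of $\beta$ and at most $2K$. They can be split into simple and mixing modules whose gate times are among their arrival and departure times. Moreover, for every $t$, the pieces prolonged at $t$ all pass through a set of gates of total degree $O(m\Lambda)$.*

### 4.2. Distributing a Module over the Zones

A *random labeling* of a module gives its arrival ports independent uniform zones from $\{1,\dots,q\}$. It gives the same multiset of zones to the departure ports, in uniformly random order. Take $J$ independent random labelings, and let $n_j(u,z)$ be the number of ports of gate $u$ with zone $z$ in labeling $j$. Define

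$$\nu(u,z)=\sum_{j=1}^J2^{-j}\beta\,n_j(u,z).$$

The pair $(u,z)$ is *active* if $\nu(u,z)>0$.

**Proposition 3.** *Consider a simple or mixing module of weight at most $2K$. With probability $1-e^{-\Omega(\Lambda^2)}$ its pieces can be divided among the zones so that, for all $u$ and $z$, the weight passing through gate $u$ in zone $z$ differs from $\nu(u,z)$ by at most $1$, and is zero unless $(u,z)$ is active.*

### 4.3. Linking the Modules

We link departure ports to later arrival ports and give linked ports the same zone. After rounding, this gives the following statement. Zero lengths are allowed in it because they help with long horizons.

**Proposition 4.** *Let $V\le2K^2$ and $0\le\ell_i\le\gamma g_i$, and let $B(t)$ be the total length present at time $t$. Each vessel can be given a zone and an extended stay containing its stay, and time can be cut into epochs, using only arrival and departure instants of the instance as endpoints. When vessels are counted during their extended stays, the following hold for some $\Pi=O(\Lambda(G+s)/\beta)$.*

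*(a) At every time $t$, the total length in each zone is at most $(B(t)+O(K/\Lambda))/q$.*

*(b) In every epoch, the peak crane demands of the zones sum to at most $K+s$.*

*(c) Extended stays begin or end at no more than $\Pi$ pairs (zone, instant), and there are at most $1+20\Pi/q$ epochs.*

By (a) the zones fit on the quay, and by (b) they can have disjoint ranges of cranes in each epoch. Property (c) bounds the number of rearrangements.

## 5. The Exponent 3/2 Is Optimal

For Theorem 3 we use new parameters:

$$h=\lceil\Lambda\rceil+2,\quad R=\lceil32\Lambda\rceil,\quad m=\lceil\Lambda^3\rceil s,\quad N=\lfloor K/m\rfloor,\quad n=\lfloor N/\sqrt m\rfloor .$$

Take an $m$-regular bipartite Ramanujan multigraph with $N$ vertices on each side. Each edge is a *central vessel*, which needs one crane and is present at time $0$. Its endpoints are its *forward class* and its *backward class*. Another $K-Nm$ vessels need one crane each, stay throughout, and have no class.

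At positive times we act on the forward classes. A *step* $(u,g)$ now replaces all vessels of class $u$ by $\lfloor m/g\rfloor$ vessels of demand $g$ and at most one *remainder vessel*, keeping the demand of the class equal to $m$. A *test* of a set $S$ of classes consists of passes $g=1,\dots,h$. Pass $g$ performs the steps $(u,g)$, $u\in S$, one after another.

The Appendix shows that there are maps $f_1,\dots,f_R$ from the classes to $\{1,\dots,n\}$ with

$$\sum_{r=1}^R|f_r(Y)|\ge Rn/8\qquad\text{for every set $Y$ of at least $n/2$ classes.} \tag{3}$$

We test the $Rn$ sets $f_r^{-1}(j)$ in turn, and then all vessels depart. At negative times we use the mirror image of this construction with the backward classes. The demand is exactly $K$ throughout, and $G\le3RhK$.

A short stretch of quay contains many forward classes or many backward classes, so it takes part in many tests. In each of them it must contain an idle crane or a remainder vessel at some point, or else disturb its neighbors. The proof of Theorem 3 turns this into a count that remains valid while classes drift along the quay.

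## 6. Conclusions

For given berthing times and crane numbers, the worst-case value of integration depends on the spare quay. With $s$ spare berths and $s$ spare cranes, $\Theta(K/s)$ setups per requested crane are needed in the worst case. With $O(K/\log K)$ spare sections, logarithmic crane numbers and comparable vessel lengths, the answer is $1+K/s^{3/2}$ up to logarithmic factors.

These results are asymptotic. Our constants and logarithmic factors are too large to give useful estimates for a terminal with a dozen cranes. We have not determined the exponent for bounded crane numbers on a long quay, where Theorem 2 applies but Theorem 3 does not. Intermediate amounts of spare quay, and flexible berthing times and crane numbers, also remain open.

## APPENDIX: Proofs

We use the following published facts.

**F1** (Buchsbaum et al., 2004). Vessels with given stays, lengths at most $\ell$ and peak total length at most $L$ can be berthed on a quay of length $L+O(\ell^{1/7}L^{6/7})$.

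**F2** (Marcus et al., 2018). For every $d\ge3$ and every even number of vertices there is a $d$-regular bipartite multigraph whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{d-1}$. Such a graph is called Ramanujan.

**F3** (Cheeger's inequality; Sinclair and Jerrum, 1989, after adding loops to equalize the degrees). If a weighted graph with degrees at most $m$ is not $\kappa$-expanding, some nonempty set $S$ of at most half its vertices has cut weight at most $\sqrt{2m\kappa}\,|S|$.

**F4** (Tropp, 2011, Theorem 2.2). Take finitely many positive semidefinite matrices of order $d$ and norm at most $\rho$. Let $\Sigma$ be the sum of a uniformly random subset of them of given size. If $\|\mathbb E\Sigma\|\le1$ and $0<\delta\le1$, then $\Pr[\|\Sigma\|>\|\mathbb E\Sigma\|+\delta]\le d\,e^{-\delta^2/(3\rho)}$. The scalar Chernoff bounds also hold for sampling without replacement (Hoeffding, 1963).

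**F5** (Antoniadis et al., 2011). Any finite family of intervals can be colored with $q$ colors so that, at each point, the numbers of intervals of any two colors differ by at most one.

**F6** (Nair, 1982). We have $\operatorname{lcm}(1,\dots,h)\ge2^h$ for $h\ge7$.

We also use a greedy *cutting rule*. Given instants of total weight $W$ and a threshold $x$, choose the first instant. Then repeatedly choose the first instant at which the weight accumulated after the previous choice exceeds $x$. At most $1+W/x$ instants are chosen. The weight strictly between consecutive choices, or after the last, is at most $x$.

**Lemma A.** *Let a bipartite graph with weights $w$ be $\kappa$-expanding, and let $0<\eta\le1$. Suppose that target degrees have equal sums on the two sides and differ from the actual degrees by at most $\eta\kappa/2$. Then they are attained by weights $w'$ with $|w'_{uv}-w_{uv}|\le\eta w_{uv}$.*

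*Proof.* Applied to an indicator vector, the definition of expansion shows that a cut $(S,\bar S)$ has weight at least $(\kappa/2)\min(|S|,|\bar S|)$. Regard $w'-w$ as a signed flow from left to right with capacities $\eta w$. The required net supplies sum to zero. Hence the net supply of $S$ is at most $(\eta\kappa/2)\min(|S|,|\bar S|)$ in absolute value. The max-flow min-cut theorem gives the flow. $\square$

### Proof of Proposition 1

Apply the cutting rule with threshold $s$ to the arrival instants, weighted by demand. Start an epoch at each chosen instant. The vessels meeting an epoch have total demand at most $K+s$. Give them disjoint crane sets for that epoch, in the order of their left ends on the quay. Shifts occur only at the at most $G/s$ boundaries between epochs, and each boundary shifts a volume of at most $K$. $\square$

### Proof of Theorem 1

We may assume that $N$ exceeds any prescribed constant. Otherwise $K/s$ is bounded, and for small $c$ the claim follows from (1) for any instance.

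*Berths.* Assign a vessel with left end $p\ge0$ to berth $\lfloor p/3\rfloor$. Vessels present together get distinct berths in the correct order, and exactly $s$ berths are empty. Let $A_u$ be the initial set of berths of class $u$. A step gives the class at most $s$ new berths, and each class has six steps. Its set of berths therefore always differs from $A_u$ in at most $12s$ elements.

For an edge $e=uv$, compare the moment before its first step with the moment after its second step. At both moments $s$ cranes are idle. Call a berth *firm* if it holds the same vessel with the same cranes at both moments. Let $Z_e$ be the set of all other berths. These two steps contain at least $|Z_e|-2m-s$ shifts.

Consider a maximal run of consecutive berths of $Z_e$. The number of cranes between the firm vessels or quay ends that bound it is unchanged. Let $x,y$ be the numbers of its vessels of classes $u,v$ at the first moment, and let $o$ be the number of idle cranes there. Use primes for the second moment. Then

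$$2x+2y+o=x'+3y'+o'.$$

Summed over all runs, the absolute differences between the numbers of berths of $A_u$ and of $A_v$ in a run are thus at most $8\cdot12s+2s$. At most $24s$ berths of $A_u\cup A_v$ lie outside $Z_e$. Hence we can match $A_u$ with $A_v$, each pair lying in one run, so that the set $U_e$ of unmatched berths has $|U_e|\le122s$.

*Maximal functions.* Regard berths as closed unit intervals of $\mathbb R$. For a set $A$ let $M_A(x)=\sup|A\cap I|/|I|$, taken over open intervals $I\ni x$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. This gives the standard inequality

$$|\{M_A>\alpha\}|\le2|A|/\alpha\qquad(\alpha>0). \tag{4}$$

From now on put $\alpha=16/N$, $L=m/\alpha$ and

$$\varphi_u=\min\{1,\max\{0,\ M_{A_u}/\alpha-1\}\}.$$

By (4), $\varphi_u$ is nonzero on a set of measure at most $2L$.

*Adjacent classes.* Let $0<\theta<1/10$, and suppose that $M_{Z_e}(x)\le\theta/2$ and $M_{U_e}(x)\le\theta\alpha$. For $I\ni x$, let $I^+$ be $I$ with a margin of length $\theta|I|$ added on each side. Then $|Z_e\cap I^+|<\theta|I|$, so neither margin is contained in $Z_e$. Every run that meets $I$ therefore lies in $I^+$, and the matching gives

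$$|A_v\cap I^+|\ge|A_u\cap I|-\theta\alpha|I|.$$

Thus $M_{A_v}(x)\ge(M_{A_u}(x)-\theta\alpha)/(1+2\theta)$. Together with the symmetric inequality, this yields $|\varphi_u(x)-\varphi_v(x)|\le5\theta$. Bounding the measure of the remaining points by (4), we obtain

$$\|\varphi_u-\varphi_v\|_1\le20\theta L+\frac{4|Z_e|}{\theta}+\frac{244L}{\theta C}. \tag{5}$$

*Typical pairs.* Fix $u$, and let $X=\{M_{A_u}>\alpha\}$ and $X^*=\{M_X>1/2\}$. By (4), $|X^*|\le8L=Nm/2$. For any $v$, continuity shows that each point of the compact set $A_v\setminus X^*$ lies in an open interval $I$ with $|A_v\cap I|=2\alpha|I|$. On $I$ we have $\varphi_v=1$. On at least half of $I$ we have $\varphi_u=0$, because the point is outside $X^*$.

Choose a finite subcover of overlap at most two. Its total length is at least $|A_v\setminus X^*|/(2\alpha)$, so

$$\|\varphi_u-\varphi_v\|_1\ge|A_v\setminus X^*|/(8\alpha).$$

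The sets $A_v$ have disjoint interiors and total measure $Nm$. Hence the average of $\|\varphi_u-\varphi_v\|_1$ over all ordered pairs $(u,v)$ is at least $L/16$.

*Expansion.* By F2, a cut $(S,\bar S)$ of the 3-regular graph has at least $(3-2\sqrt2)|S||\bar S|/N$ edges. For a 0–1 vector $y$, the average of $|y_u-y_v|$ over pairs is therefore at most $18$ times its average over edges. Integrating over thresholds extends this to real vectors, and integrating over $x$ extends it to the functions $\varphi_u$.

So the left side of (5) averages at least $L/288$ over the edges. Choose $\theta$ small and then $C$ large. The average of $|Z_e|$ is then $\Omega(Nm)$, and for large $N$ there are $\Omega(N^2m)=\Omega(K^2/s)$ shifts. Both claims follow, since $G\le7K$. $\square$

### Proof of Proposition 2

We work in rounds. Let $W$ be the weight of the remaining pieces. It will always be a multiple of $\beta$.

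Sort the pieces by arrival time and cut them into *arrival groups* of weight $m$, the last possibly lighter, splitting pieces where necessary. Form *departure groups* in the same way. The time of an arrival group is its earliest arrival, and that of a departure group is its latest departure. The groups are the vertices of a bipartite graph, in which $w_{uv}$ is the weight of the pieces that belong to both $u$ and $v$.

From every edge remove simple modules as long as possible. If $W\le m$, there is one edge and nothing remains.

Otherwise there are at most $4W/m$ vertices. Starting from the whole vertex set, split any part that is not $\zeta m$-expanding by F3, and set aside the pieces on the cut. Each vertex is on the smaller side $O(\Lambda)$ times. The weight set aside is therefore $O(W\sqrt\zeta\,\Lambda)\le W/2$.

Consider a final part with at least two vertices, and halve its weights. Round each resulting degree up or down to a multiple of $\beta$, so that the sums on both sides equal their common total rounded down to a multiple of $\beta$. Since $\beta\le\zeta m/8$, Lemma A with $\eta=1/2$ gives weights between $w/4$ and $3w/4$ that have these degrees. Taking pieces of these weights gives a mixing module. All unused pieces go to the next round.

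Each round uses weight at least $W/8$, so there are $O(\Lambda)$ rounds. In one round, the pieces prolonged at $t<\tau$ lie in a single arrival group, because the groups are sorted. Those prolonged at $t\ge\tau$ lie in a single departure group. The gates derived from one group have total degree at most $m$. $\square$

### Proof of Proposition 3

It suffices to divide all but a small part of the weight so that exactly $\nu(u,z)$ passes through each pair $(u,z)$ and every edge uses some zone. The weight left at gate $u$ is then $2^{-J}\beta k_u\le1$, and each edge gives its leftover to a zone it already uses. For a simple module such a division is immediate.

Consider a mixing module with $n\le2K$ ports on each side. Expansion gives degrees of at least $\zeta m/8$, so $k_u\ge D:=\Lambda^7\sqrt q/8$. We treat the labelings in turn, and labeling $j$ assigns exactly $2^{-j}\beta$ through every port. We maintain that the unassigned weights after labeling $j$ are $2^{-j}w^{(j)}$, where $w^{(0)}=w$, all $w^{(j)}$ have the same degrees, and

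$$w^{(j)}_{uv}=(1\pm O(\Lambda^{-2}))\,w^{(j-1)}_{uv}. \tag{6}$$

In particular $w/2\le w^{(j)}\le2w$ for all $j\le J$. Condition on the earlier labelings and put $\delta=\Lambda^{-5}$. Each random assertion below fails with probability $e^{-\Omega(\Lambda^2)}$, and there are $K^{O(1)}$ of them.

*The port matrix.* For an arrival port $x$ of $u$ and a departure port $y$ of $v$, let

$$P_{xy}=\frac{w^{(j-1)}_{uv}}{\beta k_uk_v}.$$

This matrix is doubly stochastic with entries at most $2/D^2$. In particular $n\ge D^2/2$.

We claim that $\tilde P=P-\mathbf 1\mathbf 1^T/n$ has norm at most $1-\zeta/8$. Let $a,b$ be vectors of mean zero on the two sides. Averaging them within gates preserves $a^TPb$ and does not increase their norms, so assume that they are constant on gates. Expansion and $k_u\le m/\beta$ give

$$2a^TPb=\|a\|^2+\|b\|^2-\frac1\beta\sum_{uv}w^{(j-1)}_{uv}(a_u-b_v)^2\le(1-\zeta/8)(\|a\|^2+\|b\|^2),$$

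which proves the claim.

*One zone.* By Chernoff's bound, each zone has $k=(1\pm\delta)n/q$ ports on each side. Given $k$, its port sets $X$ and $Y$ are independent uniform $k$-sets. All entries of $(n/k)P$ are $O(\Lambda^{-14})$. Hence each row of $(n/k)P$ sums to $1\pm\delta$ over $Y$, and each column sums to $1\pm\delta$ over $X$. Let $Q=(n/k)P[X,Y]$.

The columns of $\tilde P$ have squared norm at most $4/D^2$. Apply F4 to their outer products, multiplied by $n/k$. It shows that $A=\sqrt{n/k}\,\tilde P[\cdot,Y]$ satisfies $\|A\|^2\le(1-\zeta/8)^2+\delta$. By the row sums just obtained, the rows of $A$ have squared norm at most $6/D^2$. A second application of F4, to these rows, gives

$$\|Q-\mathbf 1\mathbf 1^T/k\|^2\le(1-\zeta/8)^2+2\delta\le(1-\zeta/16)^2 .$$

If the entries of $(a,b)$ sum to zero, then $a^T\mathbf 1\mathbf 1^Tb\le0$, and so

$$\sum_{x,y}Q_{xy}(a_x-b_y)^2\ge(\zeta/16-\delta)(\|a\|^2+\|b\|^2).$$

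Thus $Q$ is $(\zeta/20)$-expanding. Lemma A gives a doubly stochastic $Q'$ with $Q'_{xy}=(1\pm O(\Lambda^{-2}))Q_{xy}$. For all $x\in X$ and $y\in Y$, assign to this zone a weight $2^{-j}\beta Q'_{xy}$ from the edge joining their gates. Every port then carries exactly $2^{-j}\beta$.

*One edge.* Let $H_{uv}=\sum_zn_j(u,z)n_j(v,z)$. Chernoff's bound gives $n_j(u,z)\le2k_u/q+\Lambda^2$ for all $z$. Given the arrival labels, $H_{uv}$ is a sum of $k_v$ such numbers sampled without replacement. Its mean is $(1\pm\delta)k_uk_v/q$, which exceeds the bound on a term by a factor $\Omega(\Lambda^{12})$. Hence $H_{uv}=(1\pm3\delta)k_uk_v/q$.

The total weight taken from edge $uv$ is therefore $(1\pm O(\Lambda^{-2}))2^{-j}w^{(j-1)}_{uv}$, out of the available $2^{-(j-1)}w^{(j-1)}_{uv}$. This proves (6). $\square$

### Proof of Proposition 4

Let $K(t)$ be the original crane demand at time $t$.

*Families.* Apply the cutting rule with threshold $m$ to the arrivals, weighted by demand, to obtain $\tau_1<\dots<\tau_T$. Let $\tau_{T+1}$ be the last departure time. Advance each arrival to the last $\tau_k$ not after it. This adds at most $m$ to the demand at any time.

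Among the indices $k$ with $\tau_k$ in its stay, attach a vessel to the one divisible by the highest power of two. A *family* consists of the vessels with the same index and the same rounded ratio $r=\lceil\Lambda\ell_i/g_i\rceil/\Lambda$. Make the demand of each family a multiple of $\beta$ by adding fewer than $\beta$ dummy vessels of demand one, length zero and stay $[\tau_k,\tau_{k+1})$. The dummies add $O(\Lambda\beta)\le m$ to the demand at any time, and $O(G+s)$ in total.

If $k$ is an odd multiple of $2^a$, the stays attached to $k$ lie in $(\tau_{k-2^a},\tau_{k+2^a})$, where instants with indices out of range are infinite. For fixed $a$ these intervals are disjoint, and there are $O(\Lambda)$ values of $a$. Thus each instant lies in the time span of $O(\Lambda^2)$ families. Apply Proposition 2 to every family. The pieces prolonged at any $t$ pass through gates of total degree $O(m\Lambda^3)=O(s/\Lambda)$.

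*Tracks.* In a module with center $\tau$, call the ports of an arrival gate $u$ *open* during $[t_u,\tau)$, and those of a departure gate $v$ open during $[\tau,t_v)$. If $\omega(t)$ ports are open at $t$, then $\beta\omega(t)$ is the weight of the pieces whose extended stays contain $t$. Hence

$$K(t)\le\beta\omega(t)\le K(t)+O(s/\Lambda). \tag{7}$$

For each $j\le J$, independently, take $\lfloor(K+s/2)/\beta\rfloor$ *tracks* and give them independent uniform zones. Sweep through time as follows, treating departures first at each instant.

- An arrival port takes the free track with the lowest number.
- At the center of a module, a fresh uniform bijection passes its tracks from its arrival ports to its departure ports.
- A departure port frees its track at the time of its gate.

By (7) there are enough tracks. Each port receives the zone of its track.

The movement of the tracks is independent of their zones. Hence the ports open at any instant have independent uniform zones, and each module receives $J$ independent random labelings. There are $K^{O(1)}$ modules, so the conclusion of Proposition 3 holds for all of them with probability $1-o(1)$.

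Let $r_x\le\gamma+1$ be the ratio of the family of port $x$. Over the ports open at $t$ we have $\beta\sum_xr_x\le B(t)+O(K/\Lambda)$. Since $K/(\beta q)\ge\Lambda^{14}$, Chernoff's bound shows that with probability $1-o(1)$, for all $t$, $j$ and $z$,

$$\sum_{\substack{x\text{ open at }t\\ x\text{ has zone }z\text{ in labeling }j}}r_x\ \le\ \frac{B(t)+O(K/\Lambda)}{\beta q}. \tag{8}$$

Fix an outcome with both properties.

*Rounding.* Each vessel is now divided, in fractions that sum to one, among options of the form (edge, zone). An option contributes to two pairs (gate, zone). Suppose that $p>0$ fractions are non-integral. Keep the sum of each vessel fixed, which imposes at most $p/2$ equations on them. Also keep fixed the weight of each pair that involves more than four of them, which imposes at most $2p/5$ equations. We can therefore move these fractions until one becomes integral, and repeat.

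In the end each vessel has a single option, which determines its zone and extended stay. Only active pairs carry demand. The demand through an active pair $(u,z)$ differs from $\nu(u,z)$ by at most $4h+1\le5h$. By (2), the demand through a gate is at most twice its degree.

*Property (a).* A vessel counted at time $t$ passes through a gate whose ports are open at $t$. The length in zone $z$ is therefore at most the right side of (8) multiplied by $\sum_j(2^{-j}\beta+5h)$. This factor is at most $(1+O(1/\Lambda))\beta$, and $B(t)\le\gamma K$.

*Property (c).* Let $\Pi$ be the number of active pairs. It is at most $J$ times the number of ports, so $\Pi=O(\Lambda(G+s)/\beta)$. Define the epochs by the cutting rule with threshold $q/20$, giving each active pair unit weight at the time of its gate.

*Property (b).* Let $L_z(t)$ be the demand in zone $z$. Give each track of labeling $j$ the weight $2^{-j}\beta$. Let $C_z$ be the weight of all tracks of zone $z$, and let $N_z(t)\le C_z$ be the weight of those occupied at $t$. Then $\sum_zC_z\le K+s/2$.

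The differences $L_z-N_z$ change only at active pairs, by at most $5h$ for each pair. Their total variation inside an epoch is thus at most $s/4$. At the start $t$ of an epoch we have $\sum_zL_z(t)\le K(t)+O(s/\Lambda)$, because rounding at most doubles the demand through the gates of the prolonged pieces. By (7) we also have $\sum_zN_z(t)\ge K(t)-2$. The peaks of the $L_z$ in this epoch therefore sum to at most

$$\sum_zC_z+\sum_z\bigl(L_z(t)-N_z(t)\bigr)+\frac s4\ \le\ K+\frac{3s}4+O(s/\Lambda)\ \le\ K+s .$$

Finally, delete the dummies. $\square$

### Proof of Theorem 2

By ignoring surplus cranes we may assume $s\le K^{2/3}h^{1/3}$. This changes the claimed bound by only a constant factor.

If $K$ is bounded, $q<\Lambda^{32}$ or $G\le s$, berth all vessels by F1. In the first two cases Proposition 1 gives the bound. In the third, each vessel can have cranes of its own. We may therefore assume $G>s$ and the conditions of Section 4.

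*Long horizons.* If $V\le2K^2$, apply Proposition 4 directly. Otherwise apply the cutting rule with threshold $K^2$ to the arrivals, with unit weight per vessel. This gives $O(V/K^2)$ periods. Call a vessel *long* if it is present at the start of some period. Apply Proposition 4 to each period, truncating the stays and giving long vessels length zero. Each period has at most $K+K^2$ vessels, and the quantities $G+s$ of the periods sum to $O(G)$.

Keep the zones and extended stays of the other vessels. Give the long vessels their true stays and new zones, as follows. Group their lengths by powers of $1+1/\Lambda$, and color each group by F5. At any time a zone then receives at most a fraction $(1+1/\Lambda)/q$ of their total length, plus $O(\Lambda h)$. By (2) and property (a), every zone always has total length at most

$$(B+O(K/\Lambda))/q=O(K/q). \tag{9}$$

Cut the epochs again wherever a true stay, or a former extended stay, of a long vessel begins or ends. This adds $O(K)$ epochs per period. Within a new epoch, the long vessels contribute a constant demand to each zone, both before and after the change of zones. Their total contribution has not increased, so property (b) persists.

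*The plan.* Berth each zone by F1 on its own stretch of quay. By (9) and $qh\le K^{5/6}$, the total length is

$$B+O(K/\Lambda)+O\bigl(K(qh/K)^{1/7}\bigr)=B+O(K/\Lambda).$$

In each epoch give the zones consecutive ranges of cranes, with sizes equal to their peak demands. Within a zone, reserve cranes for the vessels whose extended stays contain the current time. Pack these reservations to the left, ordered by berthing position with ties broken by index. Each vessel uses its reservation during its true stay.

An epoch boundary shifts a volume of at most $K$. Any other change in a zone shifts $O(K/q)$, by (9) and $g_i\le\ell_i$. Property (c) now gives

$$F=O\!\left(\frac{\Lambda G}{\beta}\cdot\frac Kq+V\right)=O\!\left(G\,\frac{K\sqrt h}{s^{3/2}}\,\Lambda^{15}+G\right),$$

and (1) completes the proof. $\square$

### Proof of Theorem 3

If $K$ is bounded or $n<\Lambda^3$, then $K/s^{3/2}=O(\Lambda^{7.5})$, and the claim follows from (1) for any instance. Assume otherwise.

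*The maps.* Choose the $f_r$ uniformly at random. For a set $Y$ of size $\lceil n/2\rceil$, expose their values on $Y$ one at a time. Each value is new for its map with probability at least $1/2$. By Chernoff's bound, (3) fails for $Y$ with probability at most $e^{-Rn/32}<K^{-n}$. A union bound gives the required maps.

We show that every plan has $F>Nmn/256$. It then has at least $F/h$ shifts. Since $G\le3RhK$, this number is $\Omega(Gn/\Lambda^3)=\Omega(GK/(s^{3/2}\Lambda^{7.5}))$, as required. So suppose that $F\le Nmn/256$.

*Tokens.* Regard a vessel of demand $g$ as having $g$ ordered seats, one for each crane. Put a token on every central vessel and follow the tokens forward in time.

In a step of class $u$, the vessels that remain and are not shifted cut the rail into intervals. Every other remaining vessel stays in its interval. In each interval, the decrease in the demand of class $u$ thus equals the increase in the number of idle cranes. Move the tokens of class $u$ to distinct new seats of that class in the same interval, preserving their order, and discard any surplus. At most $s$ tokens are discarded in the step. All other tokens keep their seats.

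Do the same backward in time. A token is *shifted* when its vessel is. Call a token *good* if it survives in both directions and is shifted at most $n/32$ times. At most $2NRhs\le Nm/8$ tokens are discarded, and at most $Nm/8$ are shifted too often.

Cut the central vessels, in quay order, into $\lfloor m/6\rfloor$ runs of $6N$ vessels, ignoring the rest. At least $m/12-1$ runs have more than $3N$ good tokens. By F2, any $n$ forward classes and $n$ backward classes span at most

$$mn^2/N+2\sqrt m\,n\le3N$$

edges. Each of these runs therefore has $n$ good tokens with distinct forward classes, or $n$ with distinct backward classes. By symmetry, assume that at least $m/25$ runs are of the first kind. Let $T_1,T_2,\dots$ be their sets of $n$ tokens, in quay order. From now on we consider nonnegative times.

*The sets stay almost ordered.* Call two tokens *inverted* if their order ever differs from their order at time $0$. When the order of two tokens changes, exactly one of them belongs to the class being replaced, and the other is shifted. Each $T_i$ has at most one token of that class. Hence for any $i\ne j$ there are at most $2n\cdot n/32=n^2/16$ inverted pairs in $T_i\times T_j$.

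At a given time, the *core* of $T_i$ is what remains after removing its $\lfloor n/4\rfloor$ leftmost and $\lfloor n/4\rfloor$ rightmost tokens. For $i<j$, the core of $T_i$ lies entirely to the left of the core of $T_j$. Otherwise there would be at least $(\lfloor n/4\rfloor+1)^2>n^2/16$ inverted pairs.

Consider the even indices $i$ for which $T_{i+1}$ exists. There are at least $m/60$ of them. Call a token of such a $T_i$ *steady* if it is inverted with at most $n/4$ tokens of $T_{i-1}\cup T_{i+1}$. At least $n/2$ tokens of $T_i$ are steady. A steady token always lies between the cores of $T_{i-1}$ and $T_{i+1}$.

*Many cells are occupied.* In the test of a set $S$, call a vessel *anchored* if it belongs to no class of $S$ and is not shifted during the test. The anchored vessels cut the rail into *cells*. A cell is *occupied* if it contains a vessel of a class in $S$ when the test starts.

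A good token is on an unanchored vessel in at most $n/32+R\le n/16$ tests. A core has at least $n/2$ tokens. So in all but $n/8$ tests, the core of $T_{i+1}$ at the start of the test has a token on an anchored vessel. By (3), at least $Rn/8$ tests include the class of a steady token of $T_i$. Both events therefore occur in at least $Rn/16$ tests.

Within one test, different even indices for which both events occur give different occupied cells. Indeed, the anchored token in the core of $T_{i+1}$ separates the steady tokens of $T_i$ from those of every later even index. Summed over all tests, the number of occupied cells is thus at least $mRn/960$.

*Few cells can be occupied.* In a cell, the number of cranes that are idle or serve classes of $S$ is constant throughout the test. For an occupied cell this number lies between $1$ and $2K$. By F6 it is not divisible by some $g\le h$. At the end of pass $g$, the cell must therefore contain an idle crane or a remainder vessel of a class in $S$.

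Hence the test has at most $h(s+|S|)$ occupied cells. Summing over all tests gives at most

$$h(sRn+RN)=O\bigl(hRn(s+\sqrt m)\bigr)=O\bigl(mRn/\sqrt\Lambda\bigr).$$

For large $K$ this is less than $mRn/960$, a contradiction. $\square$
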